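\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\D}{{\rm D}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Reach}{\mathcal R}
\newcommand{\UC}{\mathcal{UC}^2}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\fr}{{\rm bd}\,}
\newcommand{\conv}{{\rm conv}\,}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}

\title[The critical exponent in the Polyak convexity principle]
{The critical exponent in the Polyak convexity principle for reachable sets,
with application to nonconvex optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

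\begin{document}

\begin{abstract}
The Polyak convexity principle and its extensions apply to sets with a modulus
of convexity of power type $2$. For nonlinear control systems, they yield convex
reachable sets when the controls are small in $L^p$ with $1<p\le2$. Here the
exact range of $p$ is determined. At an equilibrium whose linearization has
controllability index $\mu$, and for $1<p<\infty$, all control-affine systems
have convex small reachable sets if and only if $(p-2)(\mu-2)<1$. When this
inequality fails, the reachable sets of a generic system are nonconvex for every
small control bound. For pointwise constraints, a control set that guarantees
convexity exists if and only if the number of states exceeds the number of
inputs by at most one. The same exponent governs Lagrangian duality in optimal
control problems with terminal constraints.
\end{abstract}

\maketitle

\section{Introduction}

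A nonconvex problem can often be treated as a convex one if the image of its
admissible set under the data of the problem is convex. B.T.~Polyak found a
general source of such images: a regular ${\rm C}^{1,1}$ mapping between Hilbert
spaces sends small balls onto convex sets \cite{Poly01}. One of his main
applications concerns control theory. If a nonlinear system has a controllable
linearization, then the states reachable by controls of small $L^2$ norm form a
convex set \cite{Poly04}.

The principle was later extended to norms with a modulus of convexity of power
type $2$ \cite{BBPP12,Uder13}, which covers $L^p$ for $1<p\le2$. A.~Uderzo
\cite{Uder17} replaced balls by arbitrary sets with such a modulus and showed
that this class is preserved by the mapping. Sharper results in Hilbert spaces
are due to G.E.~Ivanov \cite{Ivan20}. Polyak had asked whether uniform convexity
of the space is enough, and G.~Rei\ss ig \cite[Example 3.4]{Reis07} showed that
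it is not: the principle fails in the plane with the $\ell^p$ norm, for every
$p>2$. Recent work on reachable sets includes a convexity theorem for
quasilinear systems with $L^2$ constraints \cite{Osip23} and a description of
boundary controls for $L^p$ constraints \cite{Guse24}. For pointwise
constraints, convexity in small time is known under strong convexity assumptions
on the velocity sets \cite{Plis75,Loja79} and for a class of planar systems
\cite{ColNgu13}. Quantitative convexity for linear systems is studied in
\cite{Bala22,ColNgu13,FraOle81,Veli87}. I know of no convexity theorem for
general nonlinear systems under $L^p$ constraints with $2<p<\infty$.

The present paper shows that Polyak's theorem on reachable sets does hold beyond
$p=2$, and finds where it stops. For control-affine systems at an equilibrium,
with controllability index $\mu$, the condition is
$$
  (p-2)(\mu-2)<1 .
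$$
For $n\ge3$ states and one input, it reads $p<2+1/(n-2)$. Thus $p\le 2$ is just
the range that is independent of the dimension. Below the critical exponent,
small reachable sets are strongly convex. At the critical exponent and above it,
they are nonconvex for a generic system, however small the control bound is.
Pointwise constraints are also treated. With $r$ independent inputs, a suitable
control set restores convexity if $n\le r+1$, and none does if $n\ge r+2$.

The starting point is the idea of \cite{Uder17} that the rotundity of the set
must be matched with the smoothness of the mapping. For $p>2$ the two cannot be
matched in $L^p$. They can be matched in $L^1$, provided that the comparison is
made only at extremal controls. This reduces the problem to the integrability of
a negative power of the switching function. In the supercritical range a fixed
point argument shows that, if the reachable set were convex, some optimal
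control would have a switching function that is too degenerate to be optimal.

The paper is arranged as follows. Section \ref{Sec:2} collects the required
facts on convex sets and control systems. Section \ref{Sec:3} contains an
abstract convexity principle and the positive results. Section \ref{Sec:4}
contains the negative results and the resulting classification (Theorems
\ref{thm:main} and \ref{thm:pointwise}). Section \ref{Sec:5} deals with
nonconvex optimal control problems.

\section{Notations and preliminaries}\label{Sec:2}

The Euclidean norm is denoted by $|\cdot|$, and $\ball{x}{R}$ is a closed ball.
Points of $\R^n$ are columns and covectors are rows. In the control space $\R^r$
the two are identified, and the scalar product is written with a dot. The
symbols $\inte$, $\fr$ and $\conv$ denote interior, boundary and convex hull.
The support function of a set $K$ is $H_K$, and
$$
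  \Delta^2\psi(x;y)=\psi(x+y)+\psi(x-y)-2\psi(x).
$$
The norm of $L^p=L^p([0,T],\R^r)$ is $\|u\|_p=(\int_0^T|u|^p)^{1/p}$, with the
usual meaning for $p=\infty$. Throughout, $1<p\le\infty$, $q$ is the conjugate
exponent, and
$$
  \gamma=\frac{p-2}{p-1}=2-q\qquad(\gamma=1\text{ if }p=\infty).
$$
In estimates, $c$ and $C$ are positive constants that may change from line to
line. They do not depend on the control bound $\ep$, on the control or on the
covector under consideration.

\subsection{Uniformly and strongly convex sets}

Following \cite{Uder17}, $\UC_c(\X)$ is the class of closed convex subsets $S$
of a Banach space $\X$ whose modulus of convexity is at least $c\,t^2$. This
means that $S$ contains the ball of centre $(x_1+x_2)/2$ and radius
$c\|x_1-x_2\|^2$ whenever $x_1,x_2\in S$. The union of these classes is
$\UC(\X)$.

\begin{theorem}[{\cite[Theorem 3.2]{Uder17}}]\label{thm:uder}
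Let $f$ be a mapping between Banach spaces $\X$ and $\Y$, of class
${\rm C}^{1,1}$ near $x_0$, with $\D f(x_0)$ onto. For every sufficiently large
$c$ there is $\rho>0$ such that $f(S)\in\UC(\Y)$ whenever $S\in\UC_c(\X)$,
$S\subseteq\ball{x_0}{\rho}$ and $f(S)$ is closed.
\end{theorem}

A nonempty subset of $\R^m$ is {\it $R$-convex} if it is an intersection of
closed balls of radius $R$. It is {\it strongly convex} if it is $R$-convex for
some $R$. An $R$-convex set belongs to $\UC_{1/(8R)}(\R^m)$.

\begin{remark}\label{rem:support}
A compact convex set $K$ is $R$-convex iff $K\subseteq\ball{x-R\xi^\top}{R}$
for every unit outer normal $\xi$ at every $x\in\fr K$ (see
\cite[Proposition 1.2]{WebRei14}). This inclusion is equivalent to
\begin{equation}\label{in:support}
  \xi(x-y)\ge\frac{|x-y|^2}{2R},\quad\forall y\in K .
\end{equation}
Comparing $H_K$ with the support function of that ball, one gets, for
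$\xi\ne0$,
\begin{equation}\label{in:second}
  \Delta^2H_K(\xi;\eta)\le R\,(|\xi+\eta|+|\xi-\eta|-2|\xi|)
  \le R\,\frac{|\eta|^2}{|\xi|}.
\end{equation}
\end{remark}

\subsection{Control systems and switching functions}

Let $g_0,\dots,g_r$ be ${\rm C}^\infty$ vector fields on an open subset of
$\R^n$. Consider the system
$$
  \dot x=g_0(x)+\sum_{i=1}^ru_ig_i(x),\qquad x(0)=x_0,\qquad t\in[0,T].
  \leqno(\Sigma)
$$
The solution $\bar x$ with $u=0$ is assumed to exist on $[0,T]$. The endpoint
mapping, the set of admissible controls and the {\it reachable set} are
$$
  E(u)=x(T),\qquad S_\ep=\{u:\ \|u\|_p\le\ep\},\qquad \Reach_\ep=E(S_\ep).
$$
The {\it costate} of a control $u$ and a covector $\xi$ is the solution of
$$
  \dot\lambda=-\lambda\Big(\D g_0(x)+\sum_iu_i\D g_i(x)\Big),\qquad
  \lambda(T)=\xi .
$$
With $[V,W]=(\D W)V-(\D V)W$, put $V_{0,i}=g_i$, $V_{j+1,i}=[g_0,V_{j,i}]$ and
$$
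  \varphi_j(t)=\big(\lambda(t)V_{j,i}(x(t))\big)_{i=1}^r\in\R^r .
$$
The function $\varphi=\varphi_0$ is the {\it switching function} of $(u,\xi)$.

\begin{remark}\label{rem:facts}
The following standard facts hold for small $\ep$ and for $\xi$ in a bounded
set.

(i) The implicit function theorem, applied to the integral form of $(\Sigma)$,
shows that $E$ is of class ${\rm C}^\infty$ near the origin of $L^1$. In
particular $\D^2E$ is bounded and continuous there, and
$$
  \xi\,\D E(u)v=\int_0^T\varphi\cdot v\,dt .
$$
For $u\in S_\ep$, the functions $x$, $\lambda$ and $\varphi_j$ differ uniformly
by $O(\ep)$ from those corresponding to $u=0$.

(ii) If controls in $S_\ep$ converge weakly (weakly$^*$ for $p=\infty$) and the
covectors converge, then states and costates converge uniformly, by the
Arzel\`a--Ascoli theorem. Hence $\Reach_\ep$ is compact.

(iii) For any vector field $W$, the derivative of $\lambda W(x)$ is
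$\lambda([g_0,W]+\sum_iu_i[g_i,W])(x)$. Therefore, for each $j$,
\begin{equation}\label{in:chain}
  |\dot\varphi_j-\varphi_{j+1}|\le C|u|\quad\text{a.e.}
\end{equation}

(iv) If $\varphi\not\equiv0$ and $u$ maximizes $\int\varphi\cdot v$ over
$v\in S_\ep$, then the equality case of H\"older's inequality gives
$\|u\|_p=\ep$ and
\begin{equation}\label{eq:extremal}
  u=\kappa|\varphi|^{-\gamma}\varphi\ \text{ a.e. on }\{\varphi\ne0\},\qquad
  \kappa=\ep\|\varphi\|_q^{\gamma-1}.
\end{equation}
If $p<\infty$, then $u=0$ a.e.\ on $\{\varphi=0\}$.
\end{remark}

\begin{definition}\label{def:order}
Let $h$ be a smooth $\R^m$-valued mapping defined near $\bar x(T)$. The pair
$(\Sigma,h)$ has {\it order at most $k$} if, for every covector $\eta\ne0$, the
switching function of $(0,\eta\D h(\bar x(T)))$ has no zero of multiplicity
greater than $k$ in $[0,T]$.
\end{definition}

Suppose that $x_0=0$ and $g_0(0)=0$. Then $(\Sigma)$ is said to be {\it at
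equilibrium}, with linearization $A=\D g_0(0)$, $B=(g_1(0),\dots,g_r(0))$. The
switching function of $(0,\xi)$ is $\xi e^{A(T-t)}B$. If $(A,B)$ is
controllable, its {\it controllability index} $\mu$ is the least integer for
which $(B,AB,\dots,A^{\mu-1}B)$ has rank $n$. In that case $(\Sigma,{\rm id})$
has order at most $\mu-1$. For $p<\infty$,
\begin{equation}\label{eq:threshold}
  (\mu-1)\gamma<1\iff(p-2)(\mu-2)<1 .
\end{equation}

\section{The convexity principle beyond power type 2}\label{Sec:3}

Let $S$ be a convex subset of a Banach space and let $f$ be a differentiable
$\R^m$-valued mapping. A pair $(x,\eta)$, with $x\in S$ and $|\eta|=1$, is called
{\it critical} if $\eta\D f(x)(z-x)\le0$ for all $z\in S$. The next theorem asks
for rotundity of $S$ at critical pairs only. Its proof uses supporting balls, as
in \cite{FraOle81,Plis75}, in place of the midpoint argument of
\cite{Poly01,Uder17}.

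\begin{theorem}\label{thm:abstract}
Let $S$ be a bounded convex subset of a Banach space, with more than one point,
and let $f$ be an $\R^m$-valued mapping, Fr\'echet differentiable near $S$.
Suppose that:
\begin{itemize}
\item[(i)] $f$ and $\D f$ are Lipschitz on $S$, with constants $L>0$ and $\ell$;
\item[(ii)] $f(S)$ is closed;
\item[(iii)] there is $c_0>\ell/2$ such that every critical pair $(x,\eta)$
satisfies
$$
  \eta\D f(x)(x-z)\ge c_0\|x-z\|^2,\quad\forall z\in S .
$$
\end{itemize}
Then:
\begin{itemize}
\item[(t)] $f(S)$ is $R$-convex, with $R=L^2/(2c_0-\ell)$;
\item[(tt)] if $(x,\eta)$ is critical, $x$ is the only maximizer of $\eta f$ on
$S$;
\item[(ttt)] $f$ maps the midpoint of any two distinct points of $S$ into
$\inte f(S)$.
\end{itemize}
\end{theorem}

\begin{proof}
If $(x,\eta)$ is critical and $z\in S$, Taylor's formula gives
$$
  \eta(f(x)-f(z))\ge\Big(c_0-\frac\ell2\Big)\|x-z\|^2
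  \ge\frac{|f(x)-f(z)|^2}{2R}.
$$
This proves (tt), and shows that $f(S)\subseteq\ball{f(x)-R\eta^\top}{R}$.

Next, suppose that $x\in S$ belongs to no critical pair. By separation, $0$ is
interior to the convex set $\D f(x)(S-x)$. Lifting the vertices of a simplex,
one finds $\delta>0$ and an affine mapping $w:\ball{0}{2\delta}\to S-x$ with
$\D f(x)w(y)=y$. For small $t>0$, the mapping
$F_t(y)=(f(x+tw(y))-f(x))/t$ is uniformly within $\delta$ of the identity. By
Brouwer's theorem its range contains $\ball0\delta$. Hence $f(x)\in\inte f(S)$.

If $x$ is the midpoint of distinct points $z_1,z_2\in S$, then it belongs to no
critical pair, as one sees by adding the inequalities (iii) for $z_1$ and $z_2$.
This proves (ttt).

Finally, let $K\supseteq f(S)$ be the intersection of the balls
$\ball{f(x)-R\eta^\top}{R}$ over all critical pairs. Suppose that
$y\in K\setminus f(S)$, and take $y_0\in\inte f(S)$. By (ii), the segment
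$[y_0,y)$ contains a point $f(x)\in\fr f(S)$. This point is interior to $K$,
because $y_0\in\inte K$. On the other hand, $x$ belongs to a critical pair, so
$f(x)$ lies on the boundary of one of the balls. This contradiction shows that
$f(S)=K$.
\end{proof}

If $S\in\UC_c(\X)$, every critical pair satisfies the inequality in (iii) with
the constant $2c\|\eta\D f(x)\|$. For finite-dimensional targets, Theorem
\ref{thm:abstract} therefore contains Theorem \ref{thm:uder}. Below it will be
applied in $L^1$, a space that contains no uniformly convex body. Quadratic
growth in the $L^1$ norm is a familiar tool for bang-bang controls
\cite{Felg03,OsmVel20}, where it is derived from assumptions on the zeros of a
given switching function. Here it is needed for all extremals at once. Their
switching functions are in general not smooth, but by \eqref{in:chain} and
\eqref{eq:extremal} they satisfy the inequalities in the next lemma.

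\begin{lemma}\label{lem:moment}
Let $k\ge0$ be an integer, $0<\gamma\le1$, $k\gamma<1$ and $M>0$. Suppose that
absolutely continuous functions $\varphi_0,\dots,\varphi_k:[0,T]\to\R^r$ satisfy
$$
  \max_{j\le k}|\varphi_j|\ge\frac1M,\qquad|\dot\varphi_k|\le M,\qquad
  |\dot\varphi_j-\varphi_{j+1}|\le M|\varphi_0|^{1-\gamma}\quad(j<k).
$$
Then $\int_0^T|\varphi_0|^{-\gamma}\le C$, where $C$ depends only on
$k,\gamma,M,r$ and $T$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$. Let $I\subseteq[0,T]$ be a closed
interval of length $\tau\in(0,1]$, with an endpoint $t_1$. Put
$$
  a=\max_I|\varphi_0|,\qquad
  P(t)=\sum_{j=0}^k\varphi_j(t_1)\frac{(t-t_1)^j}{j!}.
$$
Integrating the derivative of $s\mapsto\sum_{j\le k}\varphi_j(s)(t-s)^j/j!$ from
$t_1$ to $t$, one obtains
\begin{equation}\label{in:taylor}
  \max_I|\varphi_0-P|\le C(\tau^{k+1}+\tau a^{1-\gamma}).
\end{equation}
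Norms on polynomials of degree at most $k$ are equivalent, so
$\max_I|P|\ge c\tau^k$. If $a\le\tau^k$, then \eqref{in:taylor} gives
$a\ge(c-C\tau-C\tau^{1-k\gamma})\tau^k$. Since $k\gamma<1$, it follows that
$a\ge c\tau^k$ for all sufficiently short intervals. Inserting this in
\eqref{in:taylor} gives
$$
  \max_I|\varphi_0-P|\le C(\tau+\tau^{1-k\gamma})\,a .
$$
Fix $\theta\in(0,1/2)$ with $16\,\theta^{1/k}\le\theta^\gamma/2$. Choose $\tau_0$
such that $a\ge c\tau^k$ and $\max_I|\varphi_0-P|\le\theta a$ whenever
$\tau\le\tau_0$.

The Remez inequality \cite[Section 5.1]{BorErd95}, applied to a scalar
projection of $P$, shows that $\{t\in I:|P(t)|\le s\max_I|P|\}$ has measure at
most $4s^{1/k}\tau$. For $\tau\le\tau_0$, the set
$$
  N=\{t\in I:\ |\varphi_0(t)|<\theta a\}
$$
is contained in $\{|P|\le4\theta\max_I|P|\}$. Hence its measure is at most
$\theta^\gamma\tau/2$. On the closure of each component of $N$ the maximum of
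$|\varphi_0|$ is exactly $\theta a$, so the same estimate can be applied to each
component. By induction, $\{t\in I:|\varphi_0(t)|<\theta^ja\}$ has measure at
most $(\theta^\gamma/2)^j\tau$. Therefore
$$
  \int_I|\varphi_0|^{-\gamma}\le\sum_{j\ge0}(\theta^{j+1}a)^{-\gamma}
  \Big(\frac{\theta^\gamma}2\Big)^j\tau=2(\theta a)^{-\gamma}\tau\le C .
$$
It remains to divide $[0,T]$ into $\lceil T/\tau_0\rceil$ equal intervals.
\end{proof}

The positive half of the main result can now be proved. It holds along any
reference trajectory and for any output.

\begin{theorem}\label{thm:convex}
Suppose that:
\begin{itemize}
\item[(i)] $(\Sigma,h)$ has order at most $k$;
\item[(ii)] $k\gamma<1$.
\end{itemize}
Then there are $\ep_0>0$ and $C$ such that, for $0<\ep\le\ep_0$:
\begin{itemize}
\item[(t)] $h(\Reach_\ep)$ is $C\ep$-convex and contains $h(\bar x(T))$ in its
interior;
\item[(tt)] if $(u,\eta)$ is critical for $h\circ E$ on $S_\ep$, then $u$ is the
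only maximizer of $\eta\,h\circ E$ on $S_\ep$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:abstract} to $f=h\circ E$ and $S_\ep\subseteq L^1$. By
Remark \ref{rem:facts}, its hypotheses (i) and (ii) hold with $L$ and $\ell$
independent of $\ep$. Let $(u,\eta)$ be critical, and let $\varphi$ be the
switching function of $(u,\eta\D h(E(u)))$. It suffices to prove that
\begin{equation}\label{in:growth}
  \int_0^T\varphi\cdot(u-v)\ge\frac c\ep\,\|u-v\|_1^2,\quad\forall v\in S_\ep .
\end{equation}
For the zero control, $\varphi_j$ is the $j$-th derivative of the switching
function. Hence (i), compactness and Remark \ref{rem:facts}(i) give, for small
$\ep$,
$$
  \max_{j\le k}|\varphi_j(t)|\ge c,\quad\forall t\in[0,T],\qquad
  c\le\|\varphi\|_q\le C .
$$
So \eqref{eq:extremal} holds with $\kappa\le C\ep$.

Let $1<p\le2$. The modulus of convexity of $L^p$ is at least $(p-1)t^2/8$, so
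$\|(u+v)/2\|_p\le\ep-(p-1)\|u-v\|_p^2/(8\ep)$. Since
$\int\varphi\cdot u=\ep\|\varphi\|_q$, H\"older's inequality gives
\eqref{in:growth}.

Let $2<p<\infty$. The convexity of $s\mapsto s^{p/2}$ gives, pointwise,
$$
  |v|^p\ge|u|^p+\frac p2|u|^{p-2}\big(2u\cdot(v-u)+|v-u|^2\big).
$$
Moreover $\|v\|_p\le\|u\|_p$, $|u|^{p-2}u=\kappa^{p-1}\varphi$ and
$|u|^{p-2}=\kappa^{p-2}|\varphi|^\gamma$. Integrating, and then using the
Cauchy--Schwarz inequality, one finds
\begin{equation}\label{in:weighted}
  \int\varphi\cdot(u-v)\ge\frac1{2\kappa}\int|\varphi|^\gamma|u-v|^2
  \ge\frac{\|u-v\|_1^2}{2\kappa\int|\varphi|^{-\gamma}} .
\end{equation}
Since $|u|\le C\ep|\varphi|^{1-\gamma}\le C\ep$, inequality \eqref{in:chain}
shows that Lemma \ref{lem:moment} applies, with $M$ independent of $\ep$, $u$
and $\eta$. This proves \eqref{in:growth}.

If $p=\infty$, then $k=0$ and $|\varphi|\ge c$. In this case
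\eqref{in:weighted} holds with $\gamma=1$ and $\kappa=\ep$, because
$2u\cdot(u-v)\ge|u-v|^2$ pointwise.
\end{proof}

For $p=\infty$, Theorem \ref{thm:convex} covers order zero only. One missing
input can be compensated for by a control set with two suitably placed vertices.
For a compact convex set $U\subseteq\R^r$ with $0\in\inte U$, let
$\Reach_\ep(U)$ be the set reached by controls with values in $\ep U$.

\begin{proposition}\label{pro:spindle}
Let $(A,B)$ be controllable, with ${\rm rank}\,B=r$ and $n\le r+1$. Then there is
$U$ such that, for every system at equilibrium with linearization $(A,B)$, the
set $\Reach_\ep(U)$ is strongly convex for all small $\ep$. If $r=1$, one can take
$U=[-1/2,1/2]$.
\end{proposition}

\begin{proof}
If $n=r$, take a ball and use Theorem \ref{thm:convex}. Let $n=r+1$, and let
$\zeta$ be a unit covector with $\zeta B=0$. By controllability,
$w=\zeta AB\ne0$. Put $\nu=w/|w|$ and
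$$
  U=\big\{a\nu+z:\ a\in\R,\ z\perp\nu,\ a^2+(|z|+\sqrt3/2)^2\le1\big\}.
$$
This set is $1$-convex and symmetric. Its points satisfy $\sqrt3|z|\le1/2-a$, so
$\nu\cdot(\nu/2-v)\ge(\sqrt3/2)|\nu/2-v|$ for $v\in U$. Consequently,
\begin{equation}\label{in:vertex}
  y\cdot(\nu/2-v)\ge|\nu/2-v|/3\quad\text{ if }v\in U\text{ and }|y-\nu|\le1/2 .
\end{equation}

As in the previous proof, it suffices to establish \eqref{in:growth} for a
critical pair $(u,\xi)$ and an admissible $v$. For almost every $t$, the value
$u(t)$ maximizes the scalar product with $\varphi(t)$ over $\ep U$. By
\eqref{in:support},
\begin{equation}\label{in:round}
  \varphi\cdot(u-v)\ge|\varphi|\,|u-v|^2/(2\ep)\quad\text{a.e.}
\end{equation}
The costate is uniformly Lipschitz, $c\le|\lambda|\le C$,
$\varphi=\lambda B+O(\ep)$ and $\dot\varphi=-\lambda AB+O(\ep)$. Where $\varphi$ is
small, $\lambda$ is close to a multiple of $\zeta$. Hence, for small $\ep$, one can
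divide $[0,T]$ into a fixed number of closed intervals $J$, each with one of
the following properties: either $|\varphi|\ge c$ on $J$, or there is a constant
$\alpha$, with $|\alpha|\ge c$, such that $|\dot\varphi-\alpha w|\le|\alpha w|/100$
on $J$.

In the first case, \eqref{in:round} and the Cauchy--Schwarz inequality give
\begin{equation}\label{in:piece}
  \int_J\varphi\cdot(u-v)\ge\frac c\ep\Big(\int_J|u-v|\Big)^2 .
\end{equation}
In the second case, let $|\varphi|$ attain its minimum $a$ over $J$ at $t_1$. The
set $J'=\{t\in J:|t-t_1||\alpha w|\le100a\}$ has length at most $Ca$, so
\eqref{in:round} gives \eqref{in:piece} for $J'$ as well. On $J\setminus J'$,
$$
  |\varphi(t)-(t-t_1)\alpha w|\le|t-t_1||\alpha w|/50 .
$$
There \eqref{in:vertex} and its symmetric counterpart give
$\varphi\cdot(u-v)\ge c|t-t_1||u-v|$. Since $|u-v|\le C\ep$, this implies
\eqref{in:piece} for $J\setminus J'$. Summing over the boundedly many pieces
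proves \eqref{in:growth}.
\end{proof}

\section{Sharpness of the critical exponent}\label{Sec:4}

In this section $(\Sigma)$ is at equilibrium and $(A,B)$ is controllable. Put
$$
  \mathcal D_k(x)={\rm span}\{V_{j,i}(x):\ 0\le j<k,\ 1\le i\le r\}.
$$
The space $\mathcal D_k(0)$ is the range of $(B,AB,\dots,A^{k-1}B)$. Given a
covector $\zeta$ and $\omega\in\R^r$, put $g_\omega=\sum_i\omega_ig_i$,
$b=B\omega$, and define the analytic function
$$
  \beta(s)=\zeta\,\D g_\omega(0)b+\int_0^s\zeta e^{-A\tau}\,
  \D^2g_0(0)(e^{A\tau}b,e^{A\tau}b)\,d\tau .
$$
It measures the second-order effect of an impulse applied at time $T-s$.

\begin{theorem}\label{thm:nonconvex}
Let $k\ge1$ and $|\zeta|=|\omega|=1$. Suppose that:
\begin{itemize}
\item[(i)] $\mathcal D_k$ has constant dimension near $0$, and $\zeta$
annihilates $\mathcal D_k(0)$;
\item[(ii)] one of the following holds:
\begin{itemize}
\item[(a)] $2<p<\infty$ and $k\gamma\ge1$;
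\item[(b)] $p=\infty$, $r=1$ and $k=2$;
\item[(c)] $p=\infty$, $k=1$, $\zeta AB\ne0$ and $\zeta AB\omega=0$;
\end{itemize}
\item[(iii)] either $\beta(0)\ne0$, or else $\beta\not\equiv0$ and
$\zeta e^{As}B\ne0$ for $0<|s|\le T$.
\end{itemize}
Then, for every sufficiently small $\ep>0$, some boundary point of
$\conv\Reach_\ep$ does not belong to $\Reach_\ep$. In particular, $\Reach_\ep$ is
not convex.
\end{theorem}

\begin{proof}
If $\beta(0)\ne0$, put $s_*=0$. Otherwise choose $s_*\in(0,T)$ with
$\beta(s_*)\ne0$. Changing the sign of $\zeta$ if necessary, assume that
$\beta_0=\beta(s_*)/4>0$. Put
$$
  t_0=T-s_*,\qquad\xi_0=\zeta e^{-As_*},\qquad
  I=[t_0-\delta,t_0+\delta]\cap[0,T].
$$
The costate of $(0,\xi_0)$ is $\zeta e^{A(t_0-t)}$. Let $\rho$ be a probability
density supported in $I$, and let $\dot z=Az+\rho b$, $z(0)=0$. Then
$$
  \xi_0\D^2E(0)(\rho\omega,\rho\omega)=\int_0^T\zeta e^{A(t_0-t)}
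  \big[\D^2g_0(0)(z,z)+2\rho\,\D g_\omega(0)z\big]dt .
$$
One has $z(t)=(\int_0^t\rho)\,e^{A(t-t_0)}b+O(\delta)$ and
$2\int_0^T\rho(t)\int_0^t\rho=1$. So the right-hand side equals
$\beta(s_*)+O(\delta)$, uniformly in $\rho$.

Choose first $\delta$, then a closed ball $\Xi\not\ni0$ centred at $\xi_0$, and
then $\ep$, all sufficiently small. For $\xi\in\Xi$, $u\in S_\ep$ and $F=\xi E$,
one then has $\|\varphi\|_q\ge c$ and
\begin{equation}\label{in:positive}
  \D^2F(u)(\rho\omega,\rho\omega)\ge2\beta_0
\end{equation}
for all such $\rho$. If $s_*>0$, then by (iii) one also has
\begin{equation}\label{in:outside}
  |\varphi|\ge c\quad\text{on }[0,T]\setminus I .
\end{equation}
In case (c) one more condition is imposed on these choices. Let $\Lambda$ bound
the norm of $\xi\D^2E$ near the origin of $L^1$ for $|\xi-\xi_0|\le1$, and fix
$\theta\in(0,1/2)$ with $4\theta\Lambda\le\beta_0$. With $w=\zeta AB$, it is
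required that $|\dot\varphi+w|\le\theta|w|$ a.e.\ on $I$. This is possible because
$\dot\varphi=-\lambda AB+O(\ep)$.

The rest of the proof has three parts.

\smallskip\noindent{\it First part}: if $\xi\in\Xi$ and $u$ maximizes $F=\xi E$ on
$S_\ep$, then $\varphi_0,\dots,\varphi_{k-1}$ do not all vanish at $t_0$. Note that
$u$ satisfies \eqref{eq:extremal}.

{\it Case} (a). The function $N(u)=\|u\|_p^p/p$ is of class ${\rm C}^2$ on $L^p$,
and $\D F(u)=\kappa^{1-p}\D N(u)$. Put
$$
  Q(v,z)=\frac1\kappa\int|\varphi|^\gamma\,v\cdot z,\qquad Q(v)=Q(v,v).
$$
Then $Q(u,z)=\int\varphi\cdot z$ and $Q(u)=\ep\|\varphi\|_q\ge c\ep$. The
second-order necessary condition on the sphere $\|u\|_p=\ep$ gives
$$
  \D^2F(u)(z,z)\le\kappa^{1-p}\D^2N(u)(z,z)\le(p-1)Q(z)
  \quad\text{whenever }Q(u,z)=0 .
$$
Take $v=\rho\omega$ with $\rho$ bounded, and $z=v-uQ(u,v)/Q(u)$. Then
$Q(z)\le Q(v)$ and $\|z-v\|_1\le C(\ep Q(v))^{1/2}$. If $Q(v)\le1$ and $\ep$ is
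small, \eqref{in:positive} gives $\D^2F(u)(z,z)\ge\beta_0$. In all cases,
therefore, $Q(v)\ge\min\{1,\beta_0/(p-1)\}$.

Now let $\rho$ be proportional on $I$ to $m_j=\min\{|\varphi|^{-\gamma},j\}$. Then
$Q(v)\le(\kappa\int_Im_j)^{-1}$. Letting $j\to\infty$ yields
\begin{equation}\label{in:key}
  \kappa\int_I|\varphi|^{-\gamma}\le C .
\end{equation}
Suppose that $\varphi_j(t_0)=0$ for all $j<k$, and let $a$ be the maximum of
$|\varphi|$ on $[t_0-\tau,t_0]$. Estimate \eqref{in:taylor}, whose proof does not
use $k\gamma<1$, gives $a\le C(\tau^k+\tau a^{1-\gamma})$. Since $k\gamma\ge1$,
this implies $a^\gamma\le C\tau$ for small $\tau$. So
$|\varphi(t)|^{-\gamma}\ge c/(t_0-t)$ just before $t_0$, contradicting
\eqref{in:key}.

{\it Case} (b). Here $\dot\varphi=\varphi_1$, and $\varphi_1$ is Lipschitz. Suppose
that $\varphi(t_1)=\varphi_1(t_1)=0$ at some $t_1\in I$. Let $J\subseteq I$ be an
interval of length $\tau$ containing $t_1$, so that $|\varphi|\le C\tau^2$ on $J$.
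One of the two functions $v=(\pm\ep-u)\mathbf 1_J$ has $\|v\|_1\ge\ep\tau$. It has
constant sign, and $u+v\in S_\ep$. By \eqref{in:positive},
$$
  F(u+v)-F(u)\ge-C\tau^2\|v\|_1+\beta_0\|v\|_1^2>0
$$
for small $\tau$, which is impossible. Thus all zeros of $\varphi$ in $I$ are
simple.

{\it Case} (c). Suppose that $\varphi(t_1)=0$ at some $t_1\in I$. Then
$|\varphi(t)+(t-t_1)w|\le\theta|t-t_1||w|$ on $I$. Hence $\varphi\ne0$ and
$|\omega\cdot\varphi|\le2\theta|\varphi|$ on $I\setminus\{t_1\}$. For bounded
$\rho$, let $v(t)$ be the orthogonal projection of $\rho(t)\omega$ onto
$\varphi(t)^\perp$. Then $\|v-\rho\omega\|_1\le2\theta$, so
$\D^2F(u)(v,v)\ge\beta_0$. The admissible controls
$$
  u_s=\frac{u+sv}{\sqrt{1+s^2|v|^2/\ep^2}}
$$
satisfy
$$
  F(u_s)=F(u)+\frac{s^2}2\Big(\D^2F(u)(v,v)-\frac1\ep\int|\varphi||v|^2\Big)
  +o(s^2).
$$
It follows that $\int|\varphi|\rho^2\ge\ep\beta_0$. Choosing $\rho$ as in case (a),
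one gets $\int_I|\varphi|^{-1}<\infty$. This contradicts
$|\varphi(t)|\le C|t-t_1|$. Thus $\varphi$ has no zero in $I$.

\smallskip\noindent{\it Second part}: if $s_*>0$, two maximizers $u,\tilde u$ of
$\xi E$, with $\xi\in\Xi$ and $E(u)=E(\tilde u)$, coincide. Put
$d=|x-\tilde x|+|\lambda-\tilde\lambda|$, so that $d(T)=0$.

In case (a), the mapping $G(y)=|y|^{-\gamma}y$, $G(0)=0$, satisfies
$$
  |G(y)-G(\tilde y)|\le10|y|^{-\gamma}|y-\tilde y|\qquad(y\ne0).
$$
This follows from the mean value theorem if $|y-\tilde y|\le|y|/2$, and from the
triangle inequality otherwise. Hence
$$
  |u-\tilde u|\le C\kappa|\varphi|^{-\gamma}d+C|\kappa-\tilde\kappa|,\qquad
  d(t)\le C\int_t^T(d+|u-\tilde u|).
$$
By \eqref{in:outside} and \eqref{in:key},
$\kappa\int_0^T|\varphi|^{-\gamma}\le C$. Gronwall's inequality then gives
$\max d\le C|\kappa-\tilde\kappa|$. On the other hand, the formula for $\kappa$ in
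\eqref{eq:extremal} gives $|\kappa-\tilde\kappa|\le C\ep\max d$. For small $\ep$
this forces $d=0$, and so $u=\tilde u$.

In cases (b) and (c), let $t_1$ be the least time such that $d=0$ on $[t_1,T]$,
and suppose that $t_1>0$. If $\varphi(t_1)\ne0$, then near $t_1$ both
state--costate pairs solve the same smooth differential equation, given by
$u=\ep\varphi/|\varphi|$. If $\varphi(t_1)=0$, then by \eqref{in:outside} and the
first part we are in case (b) and the zero is simple. Then $\varphi$ and
$\tilde\varphi$ have the same sign just before $t_1$, so the controls agree there.
Either way, the minimality of $t_1$ is contradicted. Hence $d=0$. Since $\varphi$
has finitely many zeros, $u=\tilde u$.

\smallskip\noindent{\it Third part}: suppose that $K=\conv\Reach_\ep$ has its
boundary in $\Reach_\ep$. Let $\pi$ be the metric projection onto $K$, and let
$\Xi'$ be the ball concentric with $\Xi$ of half the radius. Identify rows with
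columns. Since $K\subseteq\ball0{C\ep}$, for small $\ep$ every $y\in\Xi'$
satisfies
$$
  \pi(y)\in\fr K\subseteq\Reach_\ep,\qquad\xi(y)=y-\pi(y)\in\Xi .
$$
Every $u\in S_\ep$ with $E(u)=\pi(y)$ maximizes $\xi(y)E$. The corresponding pair
$(x(t_0),\lambda(t_0))$ is a single-valued continuous function of $y$. Indeed, if
$s_*=0$, it equals $(\pi(y),\xi(y))$. If $s_*>0$, the claim follows from the
second part, the weak compactness of $S_\ep$ and Remark \ref{rem:facts}(ii).

By (i), one can select fields $W_1,\dots,W_l$ among the $V_{j,i}$, $j<k$, which
form a basis of $\mathcal D_k$ near $0$. The continuous mapping
$$
  \Theta(y)=\big(\lambda(t_0)W_i(x(t_0))\big)_{i=1}^l
$$
is uniformly within $O(\ep)$ of the linear mapping
$\Theta_0(y)=(ye^{As_*}W_i(0))_{i=1}^l$. The latter is onto $\R^l$ and vanishes at
$\xi_0$. Let $\Theta_0^+$ be a linear right inverse of it. For small $\ep$, the
mapping $z\mapsto z-\Theta(\xi_0+\Theta_0^+z)$ sends a fixed small ball of $\R^l$
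into itself. By Brouwer's theorem, $\Theta(y)=0$ for some $y\in\Xi'$. The
corresponding maximizer has $\varphi_j(t_0)=0$ for all $j<k$, which contradicts
the first part.
\end{proof}

Theorems \ref{thm:convex} and \ref{thm:nonconvex} together give the main result.
By the {\it $1$-jet} of a system at equilibrium is meant the tuple
$(A,B,\D g_1(0),\dots,\D g_r(0))$.

\begin{theorem}\label{thm:main}
{\rm (t)} Let $(A,B)$ be controllable with index $\mu$, and let $1<p<\infty$ and
$T>0$. The following assertions are equivalent:
\begin{itemize}
\item[(1)] $(p-2)(\mu-2)<1$;
\item[(2)] for every system with linearization $(A,B)$, the set $\Reach_\ep$ is
convex for all small $\ep$;
\item[(3)] the reachable set $\Reach_1$ of $\dot x=Ax+Bu$ is strongly convex.
\end{itemize}

{\rm (tt)} Let $1\le r\le n$ and $\mu=\lceil n/r\rceil$. There is an open dense set
of $1$-jets such that every system with $1$-jet in this set has the following
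property, for all $T>0$ and $1<p\le\infty$. The set $\Reach_\ep$ is strongly
convex for all small $\ep$ if
$$
  p<\infty\text{ and }(p-2)(\mu-2)<1,\quad\text{or}\quad
  p=\infty\text{ and }\big(n=r\text{ or }n=2\big).
$$
In all other cases, $\Reach_\ep$ is nonconvex for all small $\ep>0$.
\end{theorem}

\begin{proof}
(t) By \eqref{eq:threshold} and Theorem \ref{thm:convex}, (1) implies (2) and
(3). Suppose that (1) fails. Then $p>2$, and $k=\mu-1$ satisfies $k\gamma\ge1$.
Choose a unit covector $\zeta$ annihilating the range of $(B,\dots,A^{k-1}B)$, and
a unit vector $\omega$ with $b=B\omega\ne0$. Transform the linear system by the
local diffeomorphism
$$
  \Psi(x)=x+\tfrac12(b^\top x)^2\zeta^\top .
$$
The new system has linearization $(A,B)$. Its distribution $\mathcal D_k$ is the
image of a constant one, so it has constant dimension. Moreover
$\beta(0)=\zeta\D^2\Psi(0)(b,b)=|b|^4\ne0$. By Theorem \ref{thm:nonconvex}, its
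reachable sets are nonconvex for small $\ep$, so (2) fails. These sets are
$\Psi(\ep K)$, where $K$ is the set in (3). If $K$ were $R$-convex, then $\ep K$
would belong to $\UC_{1/(8R\ep)}(\R^n)$, and Theorem \ref{thm:uder} would make
$\Psi(\ep K)$ convex for small $\ep$. So (3) fails too.

(tt) Impose the following conditions on the $1$-jet:
\begin{itemize}
\item the first $n$ columns of $(B,AB,A^2B,\dots)$ are independent;
\item if $n>r$, then $\D g_1(0)g_1(0)\notin\mathcal D_{\mu-1}(0)$;
\item if $n>r\ge2$, there are $\zeta$ and $\omega$ with $\zeta B=0$,
$\zeta AB\ne0$, $\zeta AB\omega=0$ and $\zeta\D g_\omega(0)B\omega\ne0$.
\end{itemize}
The first condition is the nonvanishing of a nonzero polynomial. It implies that
the controllability index is $\mu$, and that $\mathcal D_k$ has constant dimension
$kr<n$ near $0$ for $k\le\mu-1$. The second condition is then open and dense.
The third is open, because $\zeta$ and $\omega$ can be continued by orthogonal
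projection when the $1$-jet is perturbed. It is dense, because controllability
and $r\ge2$ provide nonzero $\zeta$ and $\omega$ satisfying its first three
relations, and the last one is obtained by perturbing the matrices $\D g_i(0)$.

The convex cases follow from Theorem \ref{thm:convex} and, for $(n,r)=(2,1)$ and
$p=\infty$, from Proposition \ref{pro:spindle}. In the remaining cases Theorem
\ref{thm:nonconvex} applies with $\beta(0)\ne0$. For $p<\infty$, use (a) with
$k=\mu-1$ and the second condition. For $p=\infty$, $r=1$ and $n\ge3$, use (b) and
the second condition. For $p=\infty$ and $n>r\ge2$, use (c) and the third
condition.
\end{proof}

Some genericity assumption is necessary in (tt), since linear systems always have
convex reachable sets. No claim is made that hypothesis (iii) of Theorem
\ref{thm:nonconvex} detects every nonconvex system.

It remains to see whether another pointwise constraint could do better than the
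Euclidean ball. The next theorem shows that Proposition \ref{pro:spindle} already
gives all that can be obtained.

\begin{theorem}\label{thm:pointwise}
Let $(A,B)$ be controllable, with ${\rm rank}\,B=r$, and let $T>0$. The following
assertions are equivalent:
\begin{itemize}
\item[(1)] $n\le r+1$;
\item[(2)] there is a compact convex $U\subseteq\R^r$, with $0\in\inte U$, such
that for every system with linearization $(A,B)$ the set $\Reach_\ep(U)$ is convex
for all small $\ep$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition \ref{pro:spindle} shows that (1) implies (2). Assume (2), and let $K$
be the set $\Reach_1(U)$ of the linear system.

\smallskip\noindent{\it First part}: $K$ is strongly convex. Fix a unit vector
$z$, and transform the linear system by $x\mapsto x+|x|^2z$. By (2), there is a
small $\ep>0$ for which $\Phi(K)$ is convex, where $\Phi(x)=x+\ep|x|^2z$ is a
diffeomorphism near $K$. Let $\xi$ be a unit normal to $K$ at $x$, with
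$\xi z\ge1/2$, and put $\eta=\xi\D\Phi(x)^{-1}$. If $\ep$ is small enough, then
$\eta z\ge1/4$. For $y\in K$, the preimage of the segment $[\Phi(x),\Phi(y)]$ is a
curve in $K$ issuing from $x$. Hence
$$
  0\ge\eta(\Phi(y)-\Phi(x))=\xi(y-x)+\ep|y-x|^2\eta z,
$$
so $\xi(x-y)\ge\ep|x-y|^2/4$. Finitely many caps $\{\xi:\xi z\ge1/2\}$ cover the
unit sphere. Thus \eqref{in:support} holds for some $R$.

\smallskip\noindent{\it Second part}: this is impossible if $n\ge r+2$. One has
$c|\cdot|\le H_U\le C|\cdot|$ and
\begin{equation}\label{eq:aumann}
  \Delta^2H_K(\xi;\eta)=\int_0^T\Delta^2H_U(\xi e^{As}B;\eta e^{As}B)\,ds,
\end{equation}
where the integrand is nonnegative.

Suppose first that $\xi B=\xi AB=0$ for some $\xi\ne0$, and take $\eta$ with
$\eta B\ne0$. With $\delta\eta$ in place of $\eta$, the integrand is at least
$c\delta-Cs^2$ for small $s$. So $\Delta^2H_K(\xi;\delta\eta)\ge c\delta^{3/2}$,
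which contradicts \eqref{in:second} as $\delta\to0$.

Otherwise, $\xi\mapsto\xi AB$ is injective on the annihilator of $B$. Let
$\xi_1,\xi_2$ be orthonormal covectors in this annihilator, spanning a plane
$\Pi$. For some $s_0\in(0,T]$ and all $0<s\le s_0$, the linear mappings
$Y_s\xi=\xi e^{As}B/s$ satisfy $c|\xi|\le|Y_s\xi|\le C|\xi|$ on $\Pi$. Put
$H_s=H_U\circ Y_s$. There is $a_0>0$ such that, for $|a|\le a_0$ and $s\le s_0$,
the convex function $\psi(t)=H_s(t\xi_1+a\xi_2)$ has $\Delta^2\psi(0;1)\ge c$.
Since
$$
  \Delta^2\psi(t;\tau)=\int(\tau-|t-t'|)_+\,d\psi''(t'),
$$
the measure $\psi''$ gives mass at least $c$ to $[-1,1]$, and so
$\int_{-2}^2\Delta^2\psi(t;\tau)\,dt\ge c\tau^2$ for $0<\tau\le1$. With
$\Omega=\{t\xi_1+a\xi_2:|t|\le2,\ |a|\le a_0\}$, this gives
\begin{equation}\label{in:plane}
  \int_\Omega\Delta^2H_s(\xi;\tau\xi_1)\,d\xi\ge c\tau^2\qquad(0<\tau\le1).
\end{equation}
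Let $\eta_1,\dots,\eta_n$ be the coordinate covectors. Since ${\rm rank}\,B=r$,
there is $c_1>0$ such that $c_1Y_s\xi_1$ lies in the convex hull of the vectors
$\pm\eta_ie^{As}B$ for all $s\le s_0$. The function $\Delta^2H_U(y;\cdot)$ is
nonnegative, even and convex. Hence, for $\xi\in\Pi$,
$$
  \sum_i\Delta^2H_U(sY_s\xi;\delta\eta_ie^{As}B)
  \ge s\,\Delta^2H_s\Big(\xi;\frac{c_1\delta}s\,\xi_1\Big).
$$
By \eqref{eq:aumann} and \eqref{in:plane},
$$
  \sum_i\int_\Omega\Delta^2H_K(\xi;\delta\eta_i)\,d\xi
  \ge c\delta^2\int_{c_1\delta}^{s_0}\frac{ds}s .
$$
By \eqref{in:second}, the left-hand side is at most
$nR\delta^2\int_\Omega|\xi|^{-1}d\xi$, and this integral is finite because
$\Omega$ is two-dimensional. Letting $\delta\to0$ gives a contradiction.
\end{proof}

\section{Applications to optimization}\label{Sec:5}

Consider, for a system $(\Sigma)$ not necessarily at equilibrium, the problem
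$$
  \min_{u\in S_\ep}h_0(E(u))\quad\text{subject to}\quad h_1(E(u))\in\Gamma .
  \leqno(\mathcal P)
$$
Here $h=(h_0,h_1)$ is a smooth mapping into $\R\times\R^{m-1}$, and $\Gamma$ is a
closed convex set containing $h_1(\bar x(T))$. The Lagrangian and the dual value
are
$$
  {\rm L}(y,u)=h_0(E(u))+y\,h_1(E(u)),\qquad
  \sup_y\Big(\min_{u\in S_\ep}{\rm L}(y,u)-H_\Gamma(y)\Big).
$$
A feasible control $u$ is said to satisfy the {\it maximum principle} if
$(u,-(\alpha,y))$ is critical for $h\circ E$ on $S_\ep$, for some unit covector
$(\alpha,y)$ with $\alpha\ge0$ and $y$ normal to $\Gamma$ at $h_1(E(u))$. The next
theorem is obtained by the image space argument of \cite{Poly01,Uder17}.

\begin{theorem}\label{thm:duality}
Suppose that $(\Sigma,h)$ has order at most $k$, with $k\gamma<1$. Then, for all
small $\ep$:
\begin{itemize}
\item[(t)] $(\mathcal P)$ has exactly one solution $u_\ep$;
\item[(tt)] $u_\ep$ minimizes ${\rm L}(y_\ep,\cdot)$ on $S_\ep$ for some $y_\ep$
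normal to $\Gamma$ at $h_1(E(u_\ep))$, and there is no duality gap;
\item[(ttt)] $u_\ep$ is the only feasible control that satisfies the maximum
principle.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:convex}, $K=h(\Reach_\ep)$ is compact and convex, and
$h(\bar x(T))\in\inte K$. So a solution $u_\ep$ exists. Let $v$ be the optimal
value. The set $(-\infty,v]\times\Gamma$ does not meet $\inte K$, so it can be
separated from $K$ by a unit covector $(\alpha,y)$ with $\alpha\ge0$. For any
solution $u$, the point $h(E(u))$ lies in both sets. Hence it minimizes
$(\alpha,y)$ on $K$, and $y$ is normal to $\Gamma$ at $h_1(E(u))$. In particular,
every solution satisfies the maximum principle.

Conversely, let a feasible $u$ satisfy the maximum principle with $(\alpha,y)$. By
Theorem \ref{thm:convex}(tt), $u$ is the only minimizer of $(\alpha,y)\,h\circ E$
on $S_\ep$. Since $u$ is not the zero control, $\alpha=0$ would give
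$y\,h_1(E(u))<y\,h_1(\bar x(T))$, contrary to the normality of $y$. Thus
$\alpha>0$, and one may rescale so that $\alpha=1$. For any feasible
$\tilde u\ne u$,
$$
  h_0(E(\tilde u))-h_0(E(u))>y\big(h_1(E(u))-h_1(E(\tilde u))\big)\ge0 .
$$
So $u$ is the only solution, and $\min{\rm L}(y,\cdot)-H_\Gamma(y)=v$. All the
assertions follow.
\end{proof}

The threshold is sharp for duality as well. Under the hypotheses of Theorem
\ref{thm:nonconvex}, take $z\in\fr\conv\Reach_\ep\setminus\Reach_\ep$. By
controllability, $0\in\inte\Reach_\ep$. Consider the problem of minimizing
$-z^\top E(u)$ subject to the linear constraint $E(u)\in\R z$. Every reachable
point $tz$ has $t<1$, so by compactness the optimal value exceeds $-|z|^2$. The
dual value is at most $-|z|^2$, because $z\in\conv\Reach_\ep$. Thus, for every
small $\ep$, some problem with linear cost and linear terminal constraints has a
positive duality gap.

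\begin{example}
Let $n\ge3$, and consider a chain of integrators with one quadratic term:
$$
  \dot x_1=u,\qquad\dot x_j=x_{j-1}\quad(1<j<n),\qquad
  \dot x_n=x_{n-1}+x_1^2,\qquad x(0)=0 .
$$
Here $\mu=n$. With $\zeta=(0,\dots,0,1)$ and $\omega=1$, one finds
$$
  \zeta e^{As}B=\frac{s^{n-1}}{(n-1)!},\qquad\beta(s)=2s .
$$
So the second alternative in hypothesis (iii) of Theorem \ref{thm:nonconvex}
holds for every $T$. One takes $k=n-1$ if $p<\infty$, and $k=2$ if $p=\infty$.
Consequently, for every $T>0$ and all sufficiently small $\ep>0$, the reachable
set is strongly convex if $1<p<2+1/(n-2)$, and it is nonconvex if
$2+1/(n-2)\le p\le\infty$. For $n=3$, convexity holds for every $1<p<3$ and fails
at $p=3$.
\end{example}

\end{document}
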